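# k-Means++, Cluster by Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunsch and Röglin constructed instances on which k-means++ loses a factor of $\Omega(\log k)$ with overwhelming probability. Yet each individual cluster of these instances is almost always served well. We ask whether this is unavoidable, and we determine, up to a constant factor, the worst-case trade-off between how often and how badly the optimal clusters are served. The trade-off does not depend on $k$. In particular, for every instance and every $p\in(0,1)$, a budget of $2+O(\log(1/p)/p)$ times the optimum can be divided among the optimal clusters so that each of them exceeds its share with probability at most $p$. Furthermore, the centers sampled by $R\ge 2$ independent runs contain a solution with at most $k$ centers and expected approximation ratio $2+O(1/R)$. In both bounds the constant $2$ and the order of the second term are optimal.

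## 1 Introduction

An instance of the *k-means problem* consists of a finite multiset $X\subseteq\mathbb R^d$ and a number $k$. For a set $S$ of centers, let $d(x,S)$ be the distance from $x$ to $S$, and let $\Phi(P,S)=\sum_{x\in P}d(x,S)^2$ be the *potential* of $P\subseteq X$. The task is to minimize $\Phi(X,S)$ over all sets of $k$ centers. We denote the minimum by $\Phi^*$ and assume throughout that $\Phi^*>0$. All logarithms are natural.

The standard way to find initial centers is the method k-means++ of Arthur and Vassilvitskii [2].

1. Let $S$ consist of one uniformly random point of $X$.
2. While $|S|<k$, add a random point to $S$, where $x\in X$ is drawn with probability $d(x,S)^2/\Phi(X,S)$.

**Previous work.** The worst-case expected approximation ratio of k-means++ is $\Theta(\log k)$ [2]. After improvements of the constant by Makarychev, Reddy, and Shan [8] and by Kaplan and Naori [7], it is now known exactly, and it equals $2\log k+O(1)$ (Reddy [9]). A constant ratio is obtained by sampling a constant factor more than $k$ centers [1, 11, 8, 7], and, with constant probability, by choosing $k$ at random [10].

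Brunsch and Röglin [5] showed that the logarithm is not caused by a few unlucky runs. On their instances, a ratio of $(2/3-\varepsilon)\log k$ is reached only with exponentially small probability, so the best of polynomially many runs is still bad. Bhattacharya, Jaiswal, and Ailon [4] gave planar instances with similar behavior. Recombining several runs, instead of keeping the best one, has been studied experimentally by Baldassi [3].

The instances in [5] consist of $k$ simplices whose distance $\Delta$ has to be tuned. For large $\Delta$ a simplex is expensive to miss but rarely missed, and for small $\Delta$ it is often missed but cheap. For the value used in [5], nearly every run misses many simplices, but no particular simplex is likely to be among them. This suggests a question that, to our knowledge, has not been considered: can a cleverer instance escape this trade-off, so that the same clusters are served badly in most runs? The known bounds on the expectation leave room for a factor of $\log k$ here.

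**Our contribution.** We show that no instance beats the trade-off of a simplex by more than a constant factor. Fix an optimal clustering $P_1,\dots,P_k$ with centers of mass $\mu_i$ and potentials $\Phi_i^*=\Phi(P_i,\{\mu_i\})$. For the output $S$ of k-means++, let
$$\Psi_i=\min_{c\in S}\Phi(P_i,\{c\})=\Phi_i^*+|P_i|\cdot d(\mu_i,S)^2$$
be the cost of serving $P_i$ by a single center of $S$. Note that $\Phi(P_i,S)\le\Psi_i$. We define the *failure probabilities* $F_i$ and a function $g$ by
$$F_i(y)=\mathbf{Pr}[\Psi_i>2\Phi_i^*+y],\qquad g(p)=\frac{p}{\log(1/p)},$$
where $g(0)=0$ and $g(1)=\infty$.

**Theorem 1.**

1. *There is an absolute constant $K$ such that, for every instance and every optimal clustering,*
$$\sum_{i=1}^k\int_0^\infty g(F_i(y))\,dy\le K\cdot\Phi^*.$$
2. *For all $p\in(0,1)$ and $\varepsilon>0$ and all sufficiently large $k$, there is an instance with an optimal clustering for which the intervals $\{y\ge0: F_i(y)>p\}$ have total length at least $(2-\varepsilon)\Phi^*/g(p)$.*

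Hence, for every non-decreasing function $f$ on $[0,1]$ with $f(0)=0$, the worst-case value of $\sum_i\int f(F_i(y))\,dy/\Phi^*$ lies between $2$ and $K$ times $\sup_{0<p<1}f(p)/g(p)$. We have not optimized $K$; the proof gives $K=43000$. Our analysis has the following consequences.

**Corollary 2.** *The following statements hold for every instance.*

1. *For $p\in(0,1)$ there are numbers $b_1,\dots,b_k$ with $\sum_i b_i\le\bigl(2+K\cdot\frac{\log(1/p)}{p}\bigr)\Phi^*$ such that $\mathbf{Pr}[\Psi_i>b_i]\le p$ for each $i$.*
2. *For $R\ge2$, the best choice of at most $k$ centers among those sampled by $R$ independent runs has expected potential at most $\bigl(2+\frac{K}{e(R-1)}\bigr)\Phi^*$.*
3. *For $0<\ell<2$ we have $\sum_{x\in X}\mathbf E[d(x,S)^\ell]^{2/\ell}\le\frac{22}{2-\ell}\cdot\Phi^*$.*

*For no value of $p$ or $R$ can $K$ be replaced by a number below $2$, and for no value of $\ell$ can $22$ be replaced by a number below $4/e$.*

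Statement 1 concerns each cluster separately, as it must in view of [5]. Statement 2 asserts that a good choice exists, not that it can be found efficiently. Statement 3 shows that the dependence on $k$ first appears at the exponent $\ell=2$.

The main tool is a coupling that may be of independent interest.

**Theorem 3.** *For every instance and every optimal clustering, k-means++ can be coupled with independent exponential random variables $\xi=(\xi_1,\dots,\xi_k)$ of mean $1$ and non-negative random variables $A_i,B_i$ such that*
$$\Phi(P_i,S)\le A_i+\xi_iB_i,\qquad \mathbf E[A_i\mid\xi]\le\tfrac83\Phi_i^*,\qquad \mathbf E\Bigl[\sum_{i=1}^kB_i\Bigm|\xi\Bigr]\le\tfrac83\Phi^*.$$

The classical $O(\log k)$ bound follows by replacing each $\xi_i$ with $\max_j\xi_j$, which has expectation at most $1+\log k$. So the logarithm is just the maximum of $k$ independent exponential variables.

Three ingredients are taken from earlier work. Charging uncovered clusters to wasted steps goes back to [2] and Dasgupta [6], exponential clocks were used for k-means++ in [8], and the splitting of sampling weights is due to Kaplan and Naori [7]. The new steps are a convexity argument, which becomes available once we condition on the clocks (Section 2.3), and the treatment of failure probabilities close to $1$ (Section 2.5).

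## 2 Construction and Analysis of the Trade-off

### 2.1 Construction

We begin with the second part of Theorem 1. The instances are relatives of those in [2, 5, 7, 9]. Let $p<p'<1$ and $N=\lceil g(p')k^2\rceil$. Take a regular simplex with side length $1$ and $N+k-1$ vertices. We place one point on each of $N$ *light* vertices and $k$ points on each of the $k-1$ *heavy* vertices.

Some optimal clustering keeps coinciding points together. A cluster whose vertices have multiplicities $w_v$ with sum $w$ has potential $\frac12(w-\sum_vw_v^2/w)$. The term $\sum_v w_v^2/w$ is at most $k$, and it equals $1$ if the cluster has no heavy vertex. It is therefore optimal to form one cluster for each heavy vertex and one for all light vertices, and $\Phi^*=(N-1)/2$. The light cluster always has $\Psi_i\ge 2\Phi^*$. A heavy cluster has $\Phi_i^*=0$, and it has $\Psi_i=k$ if its vertex is not chosen.

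On this instance k-means++ draws $k$ vertices without replacement, with probabilities proportional to their multiplicities. Equivalently, we give each heavy vertex an exponential clock of rate $1$ and each light vertex one of rate $1/k$, and we take the first $k$ vertices that ring. Fix $s$ with $\log(1/p')<s<\log(1/p)$. The number of clocks that ring by time $s$ has expectation
$$(k-1)(1-e^{-s})+N(1-e^{-s/k})=\bigl(1-e^{-s}+g(p')s+o(1)\bigr)k$$
and variance $O(k)$. Since $g(p')s>p'>e^{-s}$, this number exceeds $k$ with probability $1-o(1)$.

Thus, for large $k$, each heavy vertex is missed with probability at least $e^{-s}-o(1)>p$. The intervals in the theorem then have total length at least $(k-1)k=(2+o(1))\Phi^*/g(p')$. Choosing $p'$ close to $p$ proves the second part of Theorem 1.

### 2.2 Reduction to a Race

From now on the instance is arbitrary, and $\alpha=8/3$. For a non-empty current set $S$ of centers let
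$$z_i=\max\{\Phi(P_i,S)-\alpha\Phi_i^*,\,0\}.$$
This quantity never increases during a run. In Appendix A we construct weights $0\le w(x)\le d(x,S)^2$ for $x\in P_i$ with
$$\sum_{x\in P_i}w(x)=z_i\qquad\text{and}\qquad\sum_{x\in P_i}w(x)\,\Phi(P_i,\{x\})\le\alpha\Phi_i^*\cdot z_i.\tag{1}$$

We now run k-means++ in continuous time. Let $\xi_1,\dots,\xi_k$ be independent exponential variables of mean $1$. All other choices use fresh randomness. At time $0$ we draw the first center uniformly and call its cluster *settled*. Every other cluster $P_i$ is *unsettled* and has a *residual* $r_i$, which starts at $1$ and decreases with the current speed $z_i/\xi_i$. There are two kinds of further steps.

- When $r_i$ reaches $0$, we add a point $x\in P_i$, drawn with probability $w(x)/z_i$, and $P_i$ becomes settled.
- *Wasted* steps occur at the current rate $M=\Phi(X,S)-\sum_{i\text{ unsettled}}z_i$. They add a point $x\in X$, drawn with probability $(d(x,S)^2-w(x))/M$, where we set $w=0$ on settled clusters.

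The race ends at the time $\tau$ of the $k$-th step.

Given the previous steps and their times, but not $\xi$, the products $\xi_ir_i$ of the unsettled clusters are independent exponential variables of mean $1$, by memorylessness. So almost surely no two steps coincide, and the next step settles $P_i$ with probability $z_i/\Phi(X,S)$ and is wasted with probability $M/\Phi(X,S)$. Altogether it adds $x$ with probability $d(x,S)^2/\Phi(X,S)$. Hence the race produces a run of k-means++.

Let $u$ be the number of wasted steps. Every other step settles one cluster, so exactly $u$ clusters are unsettled at the end.

Let $A_i(s)=\alpha\Phi_i^*$ while $P_i$ is unsettled at time $s$, and let $A_i(s)=\Phi(P_i,\{x\})$ once $P_i$ has been settled by the point $x$. Then $M\le A(s):=\sum_iA_i(s)$ at all times. A uniformly random $x\in P_i$ satisfies $\mathbf E[\Phi(P_i,\{x\})]=2\Phi_i^*$, which covers the first step. By (1), settling $P_i$ in a later step does not increase $A_i$ in expectation. So $A_i$ is a non-negative supermartingale even if $\xi$ is known, and for every stopping time $T$, which may depend on $\xi$,
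$$\mathbf E[A_i(\min\{T,\tau\})\mid\xi]\le\alpha\Phi_i^*.\tag{2}$$

Set $A_i=A_i(\tau)$. Let $B_i$ be the final value of $z_i/\xi_i$ if $P_i$ remains unsettled, and let $B_i=0$ otherwise. The first two inequalities of Theorem 3 are now immediate.

### 2.3 How Much Does a Wasted Step Cost?

In this section we condition on $\xi$. We will charge the $l$-th wasted step with the speed of the cluster that has the $l$-th largest residual at that moment.

When a residual reaches $0$, we let it continue into the negative numbers with its last speed. As speeds never increase, all $k-1$ residuals are non-increasing, convex, piecewise linear functions on $[0,\tau]$. Let $r_{(l)}(s)$ be the $l$-th largest residual at time $s$, and let
$$\sigma_l(s)=r_{(1)}(s)+\dots+r_{(l)}(s)=\max_{|I|=l}\sum_{i\in I}r_i(s).$$
As a maximum of convex functions, $\sigma_l$ is convex. Hence $\gamma_l(s)$, defined as minus the left derivative of $\sigma_l$ at $s$, is non-increasing in $s$. We set $\gamma_0=0$.

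At time $\tau$ the $u$ unsettled clusters are exactly those with positive residual. They also have the $u$ largest residuals shortly before $\tau$, and so
$$\sum_{i=1}^kB_i\le\gamma_u(\tau).\tag{3}$$

For $0<s\le\tau$ let $l(s)$ be one plus the number of wasted steps strictly before time $s$, and let
$$v(s)=\gamma_{l(s)}(s)-\gamma_{l(s)-1}(s)\ge0.$$
This is the speed at which the $l(s)$-th largest residual decreases just before $s$. It is determined by the history before $s$.

Let $\omega_1<\dots<\omega_u$ be the times of the wasted steps. Then $\gamma_1(\omega_1)=v(\omega_1)$, and for $l\ge2$
$$\gamma_l(\omega_l)=\gamma_{l-1}(\omega_l)+v(\omega_l)\le\gamma_{l-1}(\omega_{l-1})+v(\omega_l).$$
With Inequality (3) and $\gamma_u(\tau)\le\gamma_u(\omega_u)$ we obtain
$$\sum_{i=1}^kB_i\le\sum_{l=1}^uv(\omega_l),\tag{4}$$
which holds trivially if $u=0$.

Before time $\tau$ at most $k-1$ steps have been made, so at least $l(s)$ clusters are unsettled at any time $s<\tau$. The function $s\mapsto r_{(l(s))}(s)$ is therefore positive on $(0,\tau)$. It starts at $1$, decreases with speed $v$ between wasted steps, and can only jump downwards at a wasted step. Consequently,
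$$\int_0^\tau v(s)\,ds\le1.\tag{5}$$

Let $T_y$ be the first time at which $\int_0^sv$ reaches $y$, or $\tau$ if this never happens. This is a stopping time. Wasted steps occur at rate $M\le A$, so (4), (5), and (2) yield
$$\mathbf E\Bigl[\sum_iB_i\Bigm|\xi\Bigr]\le\mathbf E\Bigl[\int_0^\tau v(s)A(s)\,ds\Bigm|\xi\Bigr]\le\int_0^1\mathbf E[A(T_y)\mid\xi]\,dy\le\alpha\Phi^*.$$
The second inequality is the substitution $y=\int_0^s v$. Theorem 3 is proved.

### 2.4 Analysis of Small Failure Probabilities

Theorem 3 implies
$$\sum_{i=1}^k\mathbf E\left[\frac{\Phi(P_i,S)}{1+\xi_i}\right]\le\frac{16}{3}\Phi^*.\tag{6}$$
Let $Y_i=\max\{\Psi_i-2\Phi_i^*,0\}$. Summing $d(\mu_i,S)^2\le2\|x-\mu_i\|^2+2d(x,S)^2$ over $x\in P_i$ gives $Y_i\le\Phi_i^*+2\Phi(P_i,S)$.

Every event $\mathcal E$ of probability $p$ satisfies $\mathbf E[\mathbf 1_{\mathcal E}/(1+\xi_i)]\ge p/(2+\log(1/p))$ (see Appendix B). We apply this to the events $\{Y_i>y\}$, integrate over $y$, and use (6):
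$$\sum_{i=1}^k\int_0^\infty\frac{F_i(y)}{2+\log(1/F_i(y))}\,dy\le\sum_{i=1}^k\mathbf E\left[\frac{Y_i}{1+\xi_i}\right]\le12\,\Phi^*.$$

Let $m_i=\min\{y\ge0:F_i(y)\le1/2\}$. The integrand is at least $g(F_i(y))/4$ for $y\ge m_i$, and at least $1/6$ for $y<m_i$. Hence
$$\sum_{i=1}^k\int_{m_i}^\infty g(F_i(y))\,dy\le48\,\Phi^*\qquad\text{and}\qquad\sum_{i=1}^km_i\le72\,\Phi^*.\tag{7}$$

### 2.5 Analysis of Large Failure Probabilities

It remains to treat $y<m_i$. As $g$ is unbounded near $1$, we need a lower bound on the probability that a center lands close to $\mu_i$. The difficulty is that points near $\mu_i$ can be shielded by centers that lie only slightly farther out. The optimality of the clustering limits this effect.

Let $\lambda_i$ be the expectation of the variable that equals $1/u$ if $P_i$ remains unsettled and $0$ otherwise. Then
$$\sum_{i=1}^k\lambda_i\le1.\tag{8}$$
Fix $i$ with $m_i>0$, let $n=|P_i|$, and define $\beta>0$ by $n\beta^2=\Phi_i^*+m_i$. By the choice of $m_i$, the event $\mathcal A$ that the final set $S$ satisfies $d(\mu_i,S)\ge\beta$ has probability at least $1/2$.

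Consider a point $x\in P_i$ with $\rho:=\|x-\mu_i\|<\beta$. Let $U$ consist of $P_i$ and all data points at distance less than $\rho/4$ from $x$. We claim that
$$|U\setminus P_i|\le2n.\tag{9}$$
This is trivial for $\rho=0$. Otherwise, move the optimal center $\mu_i$ to $x$, which raises the cost of $P_i$ by $n\rho^2$. Since $\mu_i$ is an optimal center nearest to $x$, each point of $U\setminus P_i$ is at distance at least $3\rho/4$ from its own optimal center. Reassigning it to $x$ saves at least $9\rho^2/16-\rho^2/16=\rho^2/2$. So (9) follows from optimality.

Call a step *open* if, before this step, no center belongs to $U$ and no center is at distance less than $\beta$ from $\mu_i$. At most one open step picks a point of $U$. Let $\pi(x)$ be the probability that an open step picks $x$. In the following, probabilities of single steps are conditioned on the previous steps, but not on $\xi$.

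Consider an open step other than the first, and let $D=d(x,S)$ for the current set $S$. Then $D\ge\rho/4$, and thus
$$\beta\le d(\mu_i,S)\le D+\rho\le5D.\tag{10}$$
Because $\Phi_i^*\le n\beta^2$, we get $\Phi(P_i,S)\le\Phi_i^*+n\cdot d(\mu_i,S)^2\le50nD^2$. The points of $U\setminus P_i$ are within distance $2D$ of $S$, so $\Phi(U,S)\le58nD^2$ by (9).

An open step is therefore at most $58n$ times as likely to pick a point of $U$ as to pick $x$. By (9), this also holds for the first step. On $\mathcal A$, the first step that picks a point of $U$ is open. Summing over all steps gives
$$\mathbf{Pr}[\mathcal A\text{ occurs and some center lies in }U]\le58n\cdot\pi(x).\tag{11}$$

Now let $\mathcal B$ be the event that $\mathcal A$ occurs, that no center lies in $U$, and that $M\le8\alpha\Phi^*$ throughout the run. On $\mathcal B$ all steps are open and $P_i$ remains unsettled. By (10), an open step with $M\le8\alpha\Phi^*$ is at most $200\alpha\Phi^*/\beta^2$ times as likely to be wasted as to pick $x$. Summing over all steps, we get $\mathbf E[u\mathbf 1_{\mathcal B}]\le200\alpha\Phi^*\pi(x)/\beta^2$. The Cauchy–Schwarz inequality yields
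$$\mathbf{Pr}[\mathcal B]^2\le\mathbf E[u\mathbf 1_{\mathcal B}]\cdot\mathbf E[\mathbf 1_{\mathcal B}/u]\le\frac{200\alpha\lambda_i\Phi^*}{\beta^2}\cdot\pi(x).\tag{12}$$

Applying (2) to the first time at which $A$ exceeds $8\alpha\Phi^*$ shows that the condition on $M$ fails with probability at most $1/8$. Together with (11), this gives $1/2\le58n\pi(x)+\mathbf{Pr}[\mathcal B]+1/8$. So either $n\pi(x)\ge1/464$ or $\mathbf{Pr}[\mathcal B]\ge1/4$. Using (12) in the second case, we find that in both cases
$$n\cdot\pi(x)\ge\frac{\Phi_i^*+m_i}{L_i},\qquad\text{where }L_i=464(\Phi_i^*+m_i)+8600\lambda_i\Phi^*.\tag{13}$$

For $x\in P_i$ let $\delta(x)=n\|x-\mu_i\|^2-\Phi_i^*$, and let $n_y$ be the number of points $x\in P_i$ with $\delta(x)\le y$. If $0\le y<m_i$, then (13) applies to each of these points, and choosing any of them ensures $Y_i\le y$. The events that define the probabilities $\pi(x)$ are disjoint, since each implies that $x$ is the first center at distance less than $\beta$ from $\mu_i$. Thus
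$$1-F_i(y)\ge\frac{n_y}{n}\cdot\frac{\Phi_i^*+m_i}{L_i}\qquad\text{for }0\le y<m_i.\tag{14}$$

The numbers $\delta(x)$ sum to $0$ and are at least $-\Phi_i^*$. Hence $n_0\ge1$, and the sum of their positive parts, which equals $\int_0^\infty(n-n_y)\,dy$, is at most $n_0\Phi_i^*$. This implies
$$\int_0^{m_i}\frac{n}{n_y}\,dy\le m_i+\int_0^{\infty}\frac{n-n_y}{n_0}\,dy\le m_i+\Phi_i^*.$$
As $g(p)\le1/(1-p)$, Inequality (14) now gives $\int_0^{m_i}g(F_i(y))\,dy\le L_i$. By (7) and (8),
$$\sum_{i=1}^k\int_0^\infty g(F_i(y))\,dy\le(48+464\cdot73+8600)\,\Phi^*\le43000\,\Phi^*,$$
which is the first part of Theorem 1.

### 2.6 Consequences

We now prove Corollary 2. For statement 1, let $y_i=\min\{y\ge0:F_i(y)\le p\}$ and $b_i=2\Phi_i^*+y_i$. Since $g$ is increasing, Theorem 1 gives $g(p)\sum_iy_i\le K\Phi^*$.

For statement 2, choose for each $i$ the sampled center nearest to $\mu_i$. The expected cost of serving $P_i$ by this center is at most $2\Phi_i^*+\int_0^\infty F_i(y)^R\,dy$. The claim follows from Theorem 1 and
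$$\frac{p^R}{g(p)}=p^{R-1}\log(1/p)\le\frac1{e(R-1)}.\tag{15}$$

For statement 3, let $x\in P_i$ and $s=\ell/(2-\ell)$. Hölder's inequality gives
$$\mathbf E[d(x,S)^\ell]^{2/\ell}\le\mathbf E\left[\frac{d(x,S)^2}{1+\xi_i}\right]\cdot\mathbf E[(1+\xi_i)^s]^{1/s}.$$
The last factor is at most $2+s\le4/(2-\ell)$ (see Appendix B). We sum over $x$ and apply (6).

For the lower bounds we use the instances of Section 2.1. In statement 1 the light cluster needs a budget of at least $2\Phi^*$ and each heavy cluster needs at least $k$. These add up to at least $(2+(2-\varepsilon)/g(p))\Phi^*$.

For a real number $R>1$, take $p=e^{-1/(R-1)}$, which makes (15) an equality. By symmetry, each light vertex is chosen with probability at most $k/N=o(1)$. Hence
$$\sum_{x\in X}\mathbf{Pr}[d(x,S)=1]^R\ge\Bigl(2-o(1)+\frac{2-\varepsilon}{e(R-1)}\Bigr)\Phi^*.$$
For an integer $R$, the left side is the expected potential of all centers of $R$ runs together. For $R=2/\ell$ it is the sum in statement 3, and $2+\frac{2}{e(R-1)}\ge\frac{4}{e(2-\ell)}$. This completes the proof of Corollary 2.

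If all sampled centers are kept, Theorem 3 gives better constants for small $R$. Serve $P_i$ by the run in which $\xi_i$ is smallest. Its expected potential is then at most $\alpha\Phi_i^*+R\cdot\mathbf E[B_i\xi_ie^{-(R-1)\xi_i}]$. In total this is at most $\frac83\bigl(1+\frac{R}{e(R-1)}\bigr)\Phi^*<4.63\,\Phi^*$ for every $R\ge2$.

## 3 Conclusion

The logarithmic loss of k-means++ can be almost certain, but it cannot be aimed at particular clusters. On every instance the failure probabilities of the optimal clusters obey, up to a constant factor, the same trade-off as on a weighted simplex.

We do not know the best constant in Theorem 1. It is at least $2$, and almost all of our value $43000$ arises in Section 2.5. It would also be interesting to know whether the rate $1/R$ in Corollary 2 can be improved in fixed dimension, since the dimension of our lower bound instances grows quadratically with $k$.

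## References

1. Aggarwal, A., Deshpande, A., Kannan, R.: Adaptive sampling for k-means clustering. In: APPROX 2009. LNCS, vol. 5687, pp. 15–28. Springer (2009)
2. Arthur, D., Vassilvitskii, S.: k-means++: The advantages of careful seeding. In: SODA 2007, pp. 1027–1035. SIAM (2007)
3. Baldassi, C.: Recombinator-k-means: An evolutionary algorithm that exploits k-means++ for recombination. arXiv:1905.00531 (2019)
4. Bhattacharya, A., Jaiswal, R., Ailon, N.: Tight lower bound instances for k-means++ in two dimensions. Theoretical Computer Science 634, 55–66 (2016)
5. Brunsch, T., Röglin, H.: A bad instance for k-means++. In: TAMC 2011. LNCS, vol. 6648, pp. 344–352. Springer (2011)
6. Dasgupta, S.: Algorithms for k-means clustering. Lecture notes, CSE 291, UC San Diego (2013)
7. Kaplan, H., Naori, D.: Tight bounds for k-median++ and improved bounds for k-means++. arXiv:2611.18544 (2026)
8. Makarychev, K., Reddy, A., Shan, L.: Improved guarantees for k-means++ and k-means++ parallel. In: Advances in Neural Information Processing Systems 33 (2020)
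9. Reddy, A.: The exact approximation ratio of k-means++. arXiv:2611.14573 (2026)
10. Rozhoň, V.: Randomizing the number of centers in k-means++. arXiv:2607.26202 (2026)
11. Wei, D.: A constant-factor bi-criteria approximation guarantee for k-means++. In: Advances in Neural Information Processing Systems 29, pp. 604–612 (2016)

## A The Weights in (1)

We cap the sampling weights at a common threshold, as Kaplan and Naori do [7]. They obtain the constant $(3+\sqrt5)/2\approx2.62$. The slightly larger value $\alpha=8/3$ admits the following short proof.

If $z_i=0$, let $w=0$. Otherwise write $D(x)=d(x,S)$, $\psi(x)=\Phi(P_i,\{x\})$, and $n=|P_i|$. All sums range over $P_i$. By continuity there is a $\theta>0$ with $\sum_x\max\{D(x)^2-\theta,0\}=\alpha\Phi_i^*$. Let $w(x)=\min\{D(x)^2,\theta\}$ and $t(x)=1-w(x)/\theta\in[0,1]$. Then $\sum_xw(x)=z_i$.

The triangle inequality and the identity $(a-b)^2=(1-b^2/\theta)(a^2-\theta)+(ab-\theta)^2/\theta$ give
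$$\|x'-x\|^2\ge(D(x')-D(x))^2\ge t(x)\cdot\max\{D(x')^2-\theta,0\}.$$
Summing over $x'$ yields $\psi(x)\ge\alpha\Phi_i^*\,t(x)$. Since $\sum_x\psi(x)=2n\Phi_i^*$, we conclude that
$$\begin{aligned}\frac1\theta\sum_xw(x)\bigl(\psi(x)-\alpha\Phi_i^*\bigr)&=(2-\alpha)n\Phi_i^*+\sum_xt(x)\bigl(\alpha\Phi_i^*-\psi(x)\bigr)\\&\le(2-\alpha)n\Phi_i^*+\alpha\Phi_i^*\sum_xt(x)(1-t(x))\\&\le\Bigl(2-\frac{3\alpha}{4}\Bigr)n\Phi_i^*=0.\end{aligned}$$

## B Two Estimates for Exponential Random Variables

Let $\xi$ be exponential with mean $1$, let $\mathcal E$ be an arbitrary event of probability $p>0$, and let $a=\log(1/p)$. Then
$$\mathbf E[\xi\mathbf 1_{\mathcal E}]\le ap+\mathbf E[\max\{\xi-a,0\}]=(a+1)p.$$
Thus $\mathbf E[1+\xi\mid\mathcal E]\le2+a$, and Jensen's inequality gives $\mathbf E[\mathbf 1_{\mathcal E}/(1+\xi)]\ge p/(2+a)$.

For $s>0$ and $j=\lceil s\rceil$, the monotonicity of power means and Minkowski's inequality give
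$$\mathbf E[(1+\xi)^s]^{1/s}\le\mathbf E[(1+\xi)^j]^{1/j}\le1+(j!)^{1/j}\le1+j\le2+s.$$
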